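\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1~}}

\begin{document}

\title{The size of linear programs for pattern-based CRFs\\ with context-free grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\em Grammatical Pattern-Based CRF} (GPB) scores a string of length $n$ using patterns of total length $L$ and a context-free grammar with $|R|$ rules. Takhanov and Kolmogorov compute its MAP labeling by dynamic programming in $O(|R|(nL)^3)$ steps. This gives a linear program of the same size, in which the costs appear only in the objective.

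We prove that in the worst case this size is optimal among all such linear programs, up to polylogarithmic factors, provided that $|R|$ is polynomial in $nL$ and $L\le 2^{n^{1/4}}$. The bound needs no complexity assumption. It holds for $LR(1)$ grammars, and for relaxations that only approximate the minimum of nonnegative costs within a constant factor. Even with unary costs alone, an exact linear program for balanced words with two types of brackets needs $\Omega(n^3/\log^{12}n)$ inequalities.

We then determine the growth exponents of the smallest exact linear programs for fixed, possibly ambiguous, grammars, counting sublinear size as exponent $1$. They are precisely the numbers in $[1,3]$ that are upper limits of computable sequences of rationals. It is undecidable whether a given grammar has exponent $1$ or $3$.
\end{abstract}

\section{Introduction}

In sequence labeling one looks for a word $x=x_1\ldots x_n$ over a finite alphabet $D$ that minimizes an energy derived from an observation. In a {\em pattern-based CRF} \cite{Ye,TK13} the energy is a sum of position-dependent costs, one for each occurrence in $x$ of a word from a set $\Lambda$. To express non-local structure, Takhanov and Kolmogorov \cite{TK14} added a weighted context-free grammar $\Gamma$, and called the result a {\em Grammatical Pattern-Based CRF} (GPB). When all rule weights are zero, MAP inference in a GPB is the problem
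\begin{equation}\label{eq:map}
\min\{\,c\cdot\mu(x)\;:\;x\in \cL(\Gamma)\cap D^n\,\}.
\end{equation}
Here $\cL(\Gamma)$ is the language of $\Gamma$, the $0/1$ vector $\mu(x)$ records which patterns occur at which positions, and $c$ is the vector of costs. The algorithm of \cite{TK14} takes $O(|R|(nL)^3)$ steps, where $L$ is the total length of the words in $\Lambda$ and $|R|$ is the number of rules in Chomsky normal form (CNF). That paper closes by asking for classes of grammars with cheaper inference, and names $LR(k)$ grammars as a candidate.

We study this question for linear programs. Problem \eqref{eq:map} is linear optimization over the {\em marginal polytope}
\[
\cP(\Gamma,\Lambda,n)=\mathrm{conv}\{\mu(x):x\in\cL(\Gamma)\cap D^n\}.
\]
We ask how many inequalities are needed to describe or approximate this polytope when arbitrary auxiliary variables are allowed. The model covers LP relaxations whose constraints do not depend on the costs. It also covers dynamic programs that perform a fixed sequence of $\min$ and $+$ operations.

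\myparagraph{Contributions.} We prove three results.
\begin{itemize}
\item The bound $|R|(nL)^3$ is optimal for linear programs in all three parameters, up to polylogarithmic factors, in the range $|R|\le (nL)^{O(1)}$, $L\le 2^{n^{1/4}}$. The hard grammars are $LR(1)$, and the bound persists if a constant approximation factor is allowed (Theorem~\ref{th:main}). So in this model the $LR(k)$ property does not help in the worst case.
\item Long patterns are not needed for a nearly cubic bound on exact programs. The convex hull of the balanced words of even length $n$ with two types of brackets has only $4n$ coordinates, yet needs $\Omega(n^3/\log^{12}n)$ inequalities (Theorem~\ref{th:unary}). The same bound follows for an interaction grammar of \cite{TK14} with unbounded depth, and for the polytope of noncrossing matchings.
\item For fixed context-free grammars, with ambiguity allowed, we characterize the possible exponents of $n$. Every computable number in $[1,3]$ occurs, and so do some non-computable ones. No algorithm separates the grammars of exponent $1$ from those of exponent $3$ (Theorem~\ref{th:spectrum}).
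\end{itemize}

\myparagraph{Related work.} Martin, Rardin and Campbell \cite{MRC} showed how to turn a dynamic program into a linear program. Cubic programs for grammar constraints are studied in \cite{PQRS}. Rush et al.\ \cite{RSCJ} combine a parser with a tagger through a smaller relaxation, in order to avoid the product construction of Bar-Hillel et al.\ \cite{BPS}. Theorem~\ref{th:main} shows that, in the worst case, a relaxation with a constant-factor guarantee must be almost as large as that product.

Abboud, Backurs and Vassilevska Williams \cite{ABV} reduced clique detection to parsing with a fixed grammar. We use their idea of splitting a clique into three parts that meet at one node of the parse tree. Exact lower bounds for $(\min,+)$ computations go back to Jerrum and Snir \cite{JS}. A cubic bound for weighted parsing can only hold in a restricted model: Valiant's method \cite{Valiant} reduces the problem to min-plus products (see \cite{BGSV}), and Alman and Vassilevska Williams \cite{AV} recently gave truly subcubic algorithms for these.

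Lower bounds for linear programs rest on the factorization theorem of Yannakakis \cite{Yan}, extended to relaxations in \cite{BFPS}. Superpolynomial bounds are known for many polytopes, see e.g.\ \cite{FMPTW}, and the parameterized setting is treated in \cite{GHT}. The lifting theorems of \cite{CLRS,KMR} turn locally consistent pseudo-distributions into such bounds. They lose a constant factor in the exponent, which we cannot afford. We follow their general plan, but control the errors with sunflowers, in the spirit of the monotone circuit bounds for cliques \cite{Razborov,AB}. Sunflowers were used for other lifting theorems in \cite{LMMPZ}, and Tseitin's parity constraints were used against linear programs in \cite{GJW}. We are not aware of an earlier superquadratic lower bound for the polytope of a context-free language.

Section~\ref{sec:spectrum} uses the classical fact that invalid computations form a context-free language \cite{Hartmanis}, and its undecidability argument follows Greibach \cite{Greibach}. A characterization of the same kind is known for entropies of shifts of finite type \cite{HM}.

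\section{Notation and preliminaries}

We use the following conventions. Logarithms are binary.
\begin{itemize}
\item The set $\Lambda$ consists of nonempty words and contains all single letters. Its total length is $L$. The vector $\mu(x)$ has a coordinate for every word of $\Lambda$ and every position at which it fits. The case $\Lambda=D$ is the case of {\em unary costs}.
\item A {\em formulation} of a polyhedron $Q$ is a system of linear equations and inequalities, in $\mu$ and auxiliary variables, whose solution set projects onto $Q$. Its {\em size} is the number of inequalities. The least size is denoted by $\xc(Q)$. It does not increase when we pass to a face or to a projection.
\item For $\rho\ge1$, a {\em $\rho$-relaxation} of a marginal polytope $\cP$ is a polyhedron $Q\supseteq\cP$ such that $\rho\inf_{\mu\in Q}c\cdot\mu\ge\min_{\mu\in\cP}c\cdot\mu$ for all $c\ge0$.
\item A {\em circuit for $\cP$} has as inputs the costs and the constant $0$, uses binary gates $\min$ and $+$, and outputs $\min_{\mu\in\cP}c\cdot\mu$ for every real $c$.
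\item The letters $a_0,a_1$ are opening brackets and $\bar a_0,\bar a_1$ are the corresponding closing brackets. They form the alphabet $D_0$. The {\em Dyck grammar} $\Gamma_0$ has rules $S\to\varepsilon\mid a_0S\bar a_0S\mid a_1S\bar a_1S$. Its words are called {\em balanced}.
\end{itemize}

The upper bounds are known \cite{MRC,TK14}. We recall them in the form that we need.

\begin{lemma}\label{lem:upper}
(a) If $\cP$ has a circuit with $s$ gates, then $\xc(\cP)\le 2s$.
(b) If $\Gamma$ is in CNF and $\cP(\Gamma,\Lambda,n)$ is nonempty, then it has a circuit with $O(|R|(nL)^3)$ gates.
\end{lemma}
\begin{proof}
(a) Introduce a variable for each node of the circuit. Equate input variables with the inputs and the variable of a $+$ gate with the sum of its arguments. Bound the variable of a $\min$ gate from above by each of its arguments. The maximum of the output variable is the value of the circuit. The dual program has at most $2s$ inequalities, and its constraints do not depend on $c$. Its objective is $c\cdot\mu$, where $\mu$ consists of the multipliers of the input equations. The projection of its feasible set onto $\mu$ has the same minimum as $\cP$ in every direction, so it equals $\cP$.

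(b) After reading $x_1\ldots x_i$, remember the longest suffix that is a prefix of a word in $\Lambda$. This defines a layered automaton with at most $L+1$ states per layer. Charge each transition with the costs of the patterns that end at it. Let $M_A(p,p')$ be the least cost of a path from $p$ to $p'$ whose word is derivable from the nonterminal $A$. For non-adjacent layers it is the minimum of $M_B(p,p'')+M_C(p'',p')$ over all rules $A\to BC$ and intermediate states $p''$. Entries with no such path are omitted.
\end{proof}

By part (a), all our lower bounds on $\xc$ apply to circuits too.

\section{Lower bound for pairwise models}\label{sec:pairwise}

We first consider $k$ variables with large domains and a cost for every pair of them. Later sections embed this model into GPBs. Throughout the section $k\ge3$ is a constant and $\kappa=\binom k2$.

For $i\in[k]$, let $\Sigma_i$ be the set of vectors $\sigma_i=(\sigma_{ij})_{j\ne i}$ over $\mathbb F_2$ whose coordinates sum to $1$ if $i=1$, and to $0$ otherwise. For $\sigma\in\Sigma=\Sigma_1\times\dots\times\Sigma_k$ put
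\[
V(\sigma)=\#\{\,i<j:\sigma_{ij}\ne\sigma_{ji}\,\}.
\]
Adding the $k$ parity conditions shows that $V(\sigma)$ is odd. Hence $1\le V\le\kappa$.

Let $X=X_1\times\dots\times X_k$ be a product of finite sets with $m=|X|\ge2$. A {\em coloring} is a tuple $y$ of maps $y_i:X_i\to\Sigma_i$. For $z\in X$ we write $y(z)=(y_1(z_1),\dots,y_k(z_k))$. For each coloring, $V(y(z))$ is a sum of $0/1$ terms, one for every pair $(z_i,z_j)$.

\begin{theorem}\label{th:core}
Let $0<\eta\le1$. Let $Q$ be a polyhedron that contains points $\mu_z$, $z\in X$. Suppose that for every coloring $y$ there is an affine function $F_y$ such that $F_y\ge\eta$ on $Q$ and $F_y(\mu_z)=V(y(z))$ for all $z$. Then
\[
\xc(Q)+1=\Omega\!\left(\eta^{2k+1}\,m/\log^k m\right),
\]
where the constant depends only on $k$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:core}}

All expectations are over uniform distributions. The first lemma gives a signed weight on $\Sigma$ that looks, on any $k-1$ coordinates, like a probability density supported on $V=0$.

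\begin{lemma}\label{lem:delta}
There is a function $\Delta:\Sigma\to[-2^\kappa,2^\kappa]$ with $\E\Delta=1$ and $\E[\Delta V]=0$, such that $\E[\Delta\mid(\sigma_i)_{i\in I}]\ge0$ for every proper subset $I$ of $[k]$.
\end{lemma}
\begin{proof}
For a pair $e=\{i,j\}$ let $\chi_e=(-1)^{\sigma_{ij}+\sigma_{ji}}$. For a graph $H$ on $[k]$ let $\chi_H=\prod_{e\in H}\chi_e$. Define $\Delta$ as the sum of $\chi_H$ over all graphs $H$ that have an isolated vertex. Clearly $|\Delta|\le2^\kappa$.

Averaging over $\sigma_i$ leaves $\chi_H$ unchanged if $i$ has degree $0$ or $k-1$ in $H$, and gives zero otherwise. A graph with an isolated vertex has no vertex of degree $k-1$. Therefore only the empty graph contributes to $\E\Delta$, which equals $1$, and
\begin{equation}\label{eq:cond}
\E[\Delta\mid(\sigma_j)_{j\ne i}]=\sum_{H:\ i\text{ isolated}}\chi_H=\prod_{e\not\ni i}(1+\chi_e)\ \ge\ 0 .
\end{equation}
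Further averaging gives nonnegativity for every proper subset $I$. Finally, $V=\sum_e(1-\chi_e)/2$. Given $e$, apply \eqref{eq:cond} with some $i\notin e$. Since $(1+\chi_e)(1-\chi_e)=0$, we get $\E[\Delta(1-\chi_e)]=0$.
\end{proof}

Put
\[
\epsilon=\frac{\eta}{2\kappa},\qquad p=\left\lceil 2^{2\kappa+1}\epsilon^{-2}\ln(\kappa2^\kappa m)\right\rceil .
\]

\begin{lemma}\label{lem:sunflower}
Let $f$ be a function from colorings to $[0,\kappa]$. Then all but at most $k!\,p^k$ tuples $z\in X$ satisfy
\begin{equation}\label{eq:good}
\E_y\big[f(y)\Delta(y(z))\big]\ \ge\ -\epsilon\,\E f-1/m .
\end{equation}
\end{lemma}
\begin{proof}
The Erd\H{o}s--Rado lemma \cite{ER} states that among more than $k!(p-1)^k$ distinct sets of size $k$ there are $p$ whose pairwise intersections all coincide. Suppose that more than $k!\,p^k$ tuples violate \eqref{eq:good}, and view $z$ as the set $\{(i,z_i):i\in[k]\}$. We obtain violating tuples $z^1,\dots,z^p$ and a proper subset $I$ of $[k]$ such that the tuples agree in the coordinates from $I$ and are pairwise different in every other coordinate.

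Let $A(y)=\frac1p\sum_{j}\Delta(y(z^j))$. Condition on the colors $y_i(z^1_i)$, $i\in I$. The $p$ summands are then independent, lie in $[-2^\kappa,2^\kappa]$, and have nonnegative mean by Lemma~\ref{lem:delta}. Hoeffding's inequality gives
\[
\Pr[A<-\epsilon]\le\exp(-p\epsilon^2/2^{2\kappa+1})\le 1/(\kappa2^\kappa m).
\]
Since $fA\ge-\kappa2^\kappa$ everywhere, it follows that $\E[fA]\ge-\epsilon\E f-1/m$. So some $z^j$ satisfies \eqref{eq:good}, a contradiction.
\end{proof}

Now take a formulation of $Q$ of size $s$, and for each $z$ fix a solution that projects to $\mu_z$. By Farkas' lemma, on the solution set $F_y-\eta$ is a nonnegative combination of the constant $1$ and the slacks of the $s$ inequalities. Evaluating at the fixed solutions gives
\begin{equation}\label{eq:factor}
V(y(z))-\eta=\sum_{j=0}^{s}f_j(y)\,h_j(z),\qquad f_j,h_j\ge0 .
\end{equation}
Drop the terms with $h_j\equiv0$ and rescale the others so that $\max h_j=1$. Then $f_j\le\kappa$.

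Multiply \eqref{eq:factor} by $\Delta(y(z))$ and average over $y$ and $z$. For each $z$ the vector $y(z)$ is uniform on $\Sigma$, so the left side becomes $-\eta$. By Lemma~\ref{lem:sunflower}, term $j$ on the right becomes at least
\[
-\epsilon\,\E f_j\,\E h_j-\frac{1+\kappa2^\kappa k!\,p^k}{m}.
\]
By \eqref{eq:factor} we have $\sum_j\E f_j\,\E h_j\le\kappa$, and $\epsilon\kappa=\eta/2$. Hence $(s+1)(1+\kappa2^\kappa k!\,p^k)\ge\eta m/2$. Since $p=O(\eta^{-2}\log m)$, the theorem follows.\qed

\section{Lower bound for $LR(1)$ grammars}\label{sec:main}

We will store six variables, each with about $\sqrt{nL}$ values, in positions and patterns. A pair of them then has about $nL$ values, so its table of costs fits into the model. Further variables, with about $|R|$ joint values, will be stored in the nonterminals.

For $g\ge1$, the grammar $\Gamma_g$ has the alphabet $D=D_0\cup\{q,t_0,t_1\}$ and the following rules, for all $u\in\{0,1\}^g$ and $j\in[g]$:
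\begin{align*}
S&\to (C\,t_{u_1}t_{u_1})\cdots(C\,t_{u_g}t_{u_g})\,S_u,\\
S_u&\to\varepsilon\ \mid\ a_0S_u\bar a_0S_u\ \mid\ a_1S_u\bar a_1S_u\ \mid\ (qq\,C)^j\,t_{u_j}t_{u_j}\,S_u,\\
C&\to\varepsilon\ \mid\ a_0\bar a_0C\ \mid\ a_1\bar a_1C .
\end{align*}
A word starts with a header that announces $u$. The rest is a balanced word into which tests of individual bits of $u$ are inserted. We call the words derived from $C$ {\em comments}. For $g=0$ we use the Dyck grammar and $D=D_0$.

These grammars are $LR(1)$. After the header the parser knows $u$, and it never expects both $C$ and $S_u$. When it expects $C$, it shifts on an opening bracket and reduces by $C\to\varepsilon$ on $q,t_0,t_1$. When it expects $S_u$, it shifts on an opening bracket or $q$, and reduces by $S_u\to\varepsilon$ on a closing bracket or at the end of the input. Every other completed item is alone in its state.

The rules have total length $O((g+1)^22^g)$. No two nonterminals are adjacent in a rule, so the usual conversion to CNF increases this by only a constant factor.

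\begin{theorem}\label{th:main}
For every $\gamma\ge1$ there is a constant $c_0$ with the following property. Let $n,L,r\ge c_0$ be integers such that $n$ is even, $L\le2^{n^{1/4}}$ and $r\le(nL)^\gamma$. Then there are an $LR(1)$ grammar $\Gamma_g$ with at most $r$ rules in CNF and a set $\Lambda$ of total length at most $L$ such that, for every $\rho\ge1$, every $\rho$-relaxation $Q$ of $\cP(\Gamma_g,\Lambda,n)$ satisfies
\[
\xc(Q)\ \ge\ \frac{r\,(nL)^3}{(\rho\log nL)^{c_0}} .
\]
Without the factor $r$, the same statement holds for the fixed grammar $\Gamma_0$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:main}}

The construction has integer parameters $b\ge1$, $g\ge0$ and $0\le\ell\le2b+1$, with $g=O(b)$. We choose them in Section~\ref{sec:size}.

Take six disjoint groups $Z_1,\dots,Z_6$ of $b$ Boolean variables each, called {\em local bits}. Take $g$ further {\em global bits}, numbered $1,\dots,g$, and split them into $\lceil g/b\rceil$ nonempty groups $Z_7,\dots,Z_k$ of size at most $b$. Thus $k=O(1)$. Let $X_i$ be the set of assignments to $Z_i$. Then $X$ is the set of assignments to all bits, and $m=2^{6b+g}$.

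\myparagraph{Bags.} We first arrange all pairs of groups in a noncrossing way.

\begin{lemma}\label{lem:bags}
There are a triangulated polygon with vertices $1,\dots,N$ in cyclic order, where $N=O(b)$, and sets $B_1,\dots,B_N$ of at most $2b+1$ bits each, called {\em bags}, such that:
\begin{itemize}
\item[(a)] every union of two different groups is a bag;
\item[(b)] for each local bit, the bags containing it induce a connected subgraph of the triangulation;
\item[(c)] only $O(1)$ bags contain global bits.
\end{itemize}
\end{lemma}
\begin{proof}
Start from a triangle with bags $Z_1\cup Z_2$, $Z_3\cup Z_4$ and $Z_5\cup Z_6$. We repeatedly glue a triangle onto a side $(Y,Y')$ of the polygon. The new vertex gets a bag whose local bits all lie in $Y\cup Y'$. This preserves (b).

Suppose that $Y,Y'$ are disjoint and have size $2b$, and let $v\in Y$, $v'\in Y'$. Three gluings produce in turn the sides
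\[
(Y+v',\ Y'),\qquad (Y+v',\ Y'-v'+v),\qquad (Y+v'-v,\ Y'-v'+v).
\]
So they exchange $v$ and $v'$. With $b$ exchanges we pass from the side $(Z_1\cup Z_2,Z_3\cup Z_4)$ to $(Z_1\cup Z_3,Z_2\cup Z_4)$, and with $b$ more to $(Z_1\cup Z_4,Z_2\cup Z_3)$. Doing this on all three sides of the first triangle gives all pairs of local groups.

Each of the remaining $O(1)$ pairs involves a global group and needs one more gluing. If the pair contains a local group, use a side incident to a bag that contains this group. Otherwise use any side.
\end{proof}

\myparagraph{Words.} An {\em edge} is a side or a diagonal of the triangulation. The edge $\{i,j\}$ {\em carries} the local bits of $B_i\cap B_j$, listed in a fixed order. For an assignment $\zeta$ to $B_i$, the word $w_i(\zeta)$ consists of three parts.
\begin{enumerate}
\item For each edge $\{j,i\}$ with $j<i$, by decreasing $j$: the brackets $\bar a_{\zeta(v)}$ for the carried bits $v$, in reverse order.
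\item For each edge $\{i,j\}$ with $j>i$, by decreasing $j$: the brackets $a_{\zeta(v)}$ for the carried bits $v$, in order.
\item For each global bit $j$ in $B_i$: the {\em test} $q^jt_{\zeta(j)}$.
\end{enumerate}
The length $|w_i|$ does not depend on $\zeta$. There are $O(b)$ edges and $O(b)$ tests, so $\sum_i|w_i|=O(b^2)$. A test $q^jt_e$ {\em agrees with} $u\in\{0,1\}^g$ if $e=u_j$.

\begin{lemma}\label{lem:words}
The brackets of $w_1(\zeta_1)\cdots w_N(\zeta_N)$ are balanced and all its tests agree with $u$ if and only if $\zeta_1,\dots,\zeta_N$ are restrictions of one assignment $z\in X$ whose global part is $u$.
\end{lemma}
\begin{proof}
The edges do not cross. At each vertex we close the incoming edges from the innermost one, and open the outgoing edges from the outermost one. So if types are ignored, the brackets are always balanced, and the two brackets written for one bit on one edge are partners. The types match exactly when adjacent bags agree on their common local bits. By Lemma~\ref{lem:bags}(b) this means that each local bit has the same value in all bags. The tests say that each global bit has the value given by $u$.
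\end{proof}

\myparagraph{A layered automaton.} Next we build an automaton that chooses a header and one assignment for each bag. Its states are $\pre$, $\post$ and the elements of $\{0,1\}^\ell$. A {\em transition} is a triple $(p,e,p')$ with $e\in D\cup\{\varepsilon\}$, where $p=p'$ or at least one of $p,p'$ is $\pre$ or $\post$. There are $O(2^\ell)$ transitions. Each layer allows some of them, as follows.

The first layer allows only $(\pre,\varepsilon,\pre)$. Each of the next $g$ layers allows $(\pre,t_0,\pre)$ and $(\pre,t_1,\pre)$. Then we treat the bags in order. In $B_i$ select $\min(\ell,|B_i|)$ bits, and identify the assignments $\zeta'$ to them with distinct states in $\{0,1\}^\ell$. For every assignment $\zeta''$ to the other bits of $B_i$, append a {\em slot} of $|w_i|+2$ layers. All layers of the slot allow $(\pre,\varepsilon,\pre)$ and $(\post,\varepsilon,\post)$. In addition, for each $\zeta'$:
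\begin{itemize}
\item the first layer allows the {\em entry transition} $(\pre,\varepsilon,\zeta')$;
\item the middle layers allow the loops at $\zeta'$ that spell $w_i(\zeta',\zeta'')$, one letter per layer;
\item the last layer allows $(\zeta',\varepsilon,\post)$.
\end{itemize}
After the last slot of $B_i$ comes a layer that allows only $(\post,\varepsilon,\pre)$.

A path through all layers uses exactly one entry transition for each bag. Hence paths correspond to tuples $(u,\zeta_1,\dots,\zeta_N)$, and such a path spells $t_{u_1}\cdots t_{u_g}w_1(\zeta_1)\cdots w_N(\zeta_N)$. The number of layers is $T=O(b^22^{2b+1-\ell})$.

\myparagraph{Patterns.} Give each state $p$ its own comment $\langle p\rangle$ of length $2(\ell+2)$. Put $\hat e=ee$ for a letter $e$, and $\hat\varepsilon=a_0\bar a_0$. The {\em word of a transition} $(p,e,p')$ is $\langle p\rangle\hat e\langle p'\rangle$. The {\em encoding} of a path $p_0,e_1,p_1,\dots,e_T,p_T$ is
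\[
\langle p_0\rangle\,\hat e_1\,\langle p_1\rangle\cdots\hat e_T\,\langle p_T\rangle,
\]
padded to length $n$ with copies of $a_0\bar a_0$. Each layer occupies a fixed {\em window} of positions, and consecutive windows overlap in the comment of a state. Let $\Lambda$ consist of all words $ve$, where $v$ is a proper (possibly empty) prefix of the word of a transition and $e\in D$. Its total length is $O((\ell+1)^22^\ell)$.

In any derivation of an encoding, the header determines $u$. Each application of a rule containing $q$ produces exactly the encoding of one test. What remains is the sequence of brackets of the path, doubled and interleaved with comments, and these two operations do not affect whether a word is balanced. By Lemma~\ref{lem:words}, an encoding therefore lies in $\cL(\Gamma_g)$ exactly when its path comes from an assignment $z\in X$. Denote this encoding by $x_z$.

\begin{lemma}\label{lem:costs}
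For every coloring $y$ there is a $0/1$ cost vector $c^y$ such that $c^y\cdot\mu(x_z)=V(y(z))$ for all $z\in X$, and $c^y\cdot\mu(x)\ge1$ for all $x\in\cL(\Gamma_g)\cap D^n$.
\end{lemma}
\begin{proof}
We first assign penalties. At the start of each window, give cost $1$ to every pattern that is not a prefix of the word of a transition allowed in that layer. At each padding position, give cost $1$ to the wrong letters.

Encodings of paths pay no penalty. Conversely, suppose that a window of $x$ is not the word of an allowed transition. Its shortest prefix that does not extend to such a word belongs to $\Lambda$ and is penalized. Since consecutive windows overlap in a state, a word without penalties is the encoding of a path.

Next, for each pair $i<j$ fix a bag equal to $Z_i\cup Z_j$. An entry transition of this bag, together with its slot, determines $(z_i,z_j)$. Give its word, placed in its window, the cost $1$ if $y_i(z_i)_j\ne y_j(z_j)_i$. All other costs are $0$. Then $x_z$ costs $V(y(z))\ge1$, and every other word of $\cL(\Gamma_g)\cap D^n$ pays a penalty.
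\end{proof}

Let $Q$ be a $\rho$-relaxation. By Lemma~\ref{lem:costs} we have $c^y\cdot\mu\ge1/\rho$ on $Q$. Apply Theorem~\ref{th:core} with $\mu_z=\mu(x_z)$, $F_y(\mu)=c^y\cdot\mu$ and $\eta=1/\rho$. Note that $\xc(Q)\ge1$, because $Q$ has two points and lies in the nonnegative orthant. We obtain
\begin{equation}\label{eq:bound}
\xc(Q)=\Omega\!\left(2^{6b+g}\big/(\rho^{2k+1}b^k)\right).
\end{equation}

\subsection{Analysis of size}\label{sec:size}

It remains to choose the parameters. Let $\lambda=\log nL$ and let $c_0$ be large. Choose $g$ and $\ell$ as large as possible so that the above bounds on the number of CNF rules and on the total length of $\Lambda$ are at most $r$ and $L$. Then
\[
g\le\gamma\lambda,\qquad \ell\le\log L,\qquad 2^g=\Omega(r/\lambda^2),\qquad 2^\ell=\Omega(L/\lambda^2).
\]
Let $b$ be the largest integer with $\lambda^{7/2}\,2^{2b+1-\ell}\le n$. The assumption on $L$ gives $\lambda^{7/2}=O(n^{7/8})$, so $\ell\le2b+1$. Also $2^{2b}=\Omega(nL/\lambda^6)$ and $2^{2b}\le nL$, so $\lambda/3\le b\le\lambda$. In particular $g\le3\gamma b$ and $k\le7+3\gamma$.

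An encoding without its padding has even length $O(T(\ell+1))=O(\lambda^32^{2b+1-\ell})$, which is at most $n$. So the construction is well defined. Finally $2^{6b+g}=\Omega(r(nL)^3/\lambda^{20})$, and \eqref{eq:bound} proves the first claim. For the second claim take $g=0$.\qed

\section{Unary costs and interaction grammars}\label{sec:unary}

So far the patterns enforced the automaton. For exact formulations we can do without them, by passing to a suitable face.

\begin{theorem}\label{th:unary}
For even $n$, $\ \xc(\cP(\Gamma_0,D_0,n))=\Omega(n^3/\log^{12}n)$.
\end{theorem}

Two types of brackets are necessary here. With one type, balanced words are described by integer bounds on prefix sums. The constraint matrix is an interval matrix, so $O(n)$ inequalities suffice.

\subsection{Proof of Theorem~\ref{th:unary}}

We simulate three types of optional brackets. Put $d_0=a_0a_0$, $d_1=a_1a_1$ and $d_2=a_0a_1$. If $d=a_ia_j$, put $\bar d=\bar a_j\bar a_i$. A {\em template} is a word over these six symbols, and each of its symbols gets a {\em cell} of two positions. In a cell for $d=a_ia_j$ we require the first letter to be $a_i$ and the second to be $a_j$ or $\bar a_i$. In a cell for $\bar d$ we require the first letter to be $\bar a_j$ or $a_i$ and the second to be $\bar a_i$. Positions after the last cell are fixed to copies of $a_0\bar a_0$.

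These requirements set some coordinates of $\mu$ to zero, so they define a face. On it, each cell is either {\em on} and spells its symbol, or {\em off} and spells $a_i\bar a_i$. The indicator of being on is a coordinate of $\mu$. The whole word is balanced exactly when the cells that are on form a balanced word over the three new types.

Take the bags and words of Section~\ref{sec:main} with $g=0$ and $k=6$. Write $w_i(\zeta)$ with $d_0,d_1$ in place of $a_0,a_1$, and put $\tau_i=d_{i\bmod2}$. Our template is
\[
\tau_0\ \ \prod_{i=1}^N\ \prod_{\zeta\in\{0,1\}^{B_i}}\Big(d_2\ \ \bar\tau_{i-1}\,w_i(\zeta)\,\tau_i\ \ \bar d_2\Big)\ \ \bar\tau_N .
\]
We call each factor in parentheses a {\em block}. The {\em interior} of a block is the part between $d_2$ and $\bar d_2$. It consists of closing brackets followed by opening brackets.

We now pass to a smaller face three times. Each time we find inequalities that are valid on the current face, and make them tight.
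\begin{enumerate}
\item Up to the end of any block, at least as many cells $d_2$ as cells $\bar d_2$ are on. Require equality at the end of every block. Then the two outer cells of a block are both on or both off.
\item If they are on, they are partners, so the interior cells that are on form a balanced word. By the form of the interior, this word is empty. Hence, for each interior cell, at most one of this cell and the cell $d_2$ of its block is on. Require that exactly one is. Now each block is {\em idle}, with only its outer cells on, or {\em active}, with exactly its interior on.
\item Two active blocks of the same bag $B_i$ with only idle blocks between them would make $\tau_i$ and $\bar\tau_{i-1}$ partners. These have different types. So each bag has at most one active block. Require that it has exactly one.
\end{enumerate}
In the resulting face the first and last cells must be on, and each $\tau_i$ is the partner of the following $\bar\tau_i$. By Lemma~\ref{lem:words}, the vertices of this face are therefore points $\mu_z$ indexed by the assignments $z\in X$.

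The indicator that a given block is active is a coordinate. By Lemma~\ref{lem:bags}(a), for each coloring $y$ there is thus a linear function $F_y$ with $F_y(\mu_z)=V(y(z))$. It is at least $1$ on the face. Theorem~\ref{th:core} with $\eta=1$ shows that the face needs $\Omega(2^{6b}/b^6)$ inequalities. The template has length $O(b^22^{2b})$, so we can take $2^{2b}=\Theta(n/\log^2n)$.\qed

\subsection{Consequences for weighted rules}

An {\em interaction grammar} \cite{TK14} has the rules $S\to SS\mid\varepsilon$ and $S\to e$ for $e\in D$, all of weight zero, together with weighted rules of the form $S\to vSv'$. Let $C_\Gamma(x)$ be the least weight of a derivation of $x$. MAP inference is then the minimization of $c\cdot\mu+t$ over the polyhedron $\mathrm{conv}\{(\mu(x),t):x\in D^n,\ t\ge C_\Gamma(x)\}$.

\begin{corollary}
For even $n$, each of the following needs formulations of size $\Omega(n^3/\log^{12}n)$:
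\begin{itemize}
\item[(a)] the above polyhedron for unary costs over $D_0$ and the interaction grammar whose weighted rules are $S\to a_0S\bar a_0$ and $S\to a_1S\bar a_1$, both of weight $-1$;
\item[(b)] the convex hull of the incidence vectors of noncrossing matchings on $[n]$, that is, of secondary structures without pseudoknots in which any two positions may be paired.
\end{itemize}
\end{corollary}
\begin{proof}
(a) We have $C_\Gamma(x)\ge-n/2$, with equality exactly for balanced words. So the face $t=-n/2$ is a copy of $\cP(\Gamma_0,D_0,n)$.

(b) Pass to the face of perfect matchings, and write each coordinate as a sum of two nonnegative variables. This adds fewer than $n^2$ inequalities. The result is the convex hull of the noncrossing perfect matchings with edges colored $0$ or $1$: decompose a point into matchings and color each edge at random, in the proportion given by its two variables. This polytope projects onto $\cP(\Gamma_0,D_0,n)$.
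\end{proof}

\section{Exponents of fixed grammars}\label{sec:spectrum}

Define the {\em exponent} of a context-free grammar $\Gamma$ over $D$ by
\[
e(\Gamma)=\limsup_{n\to\infty}\frac{\log\big(n+\xc(\cP(\Gamma,D,n))\big)}{\log n},
\]
where $\xc(\emptyset)=0$. The term $n$ accounts for the costs themselves. A real number is in the class $\Pi_2$ if it is the upper limit of a computable sequence of rationals. This class properly contains the computable numbers \cite{ZW}.

\begin{theorem}\label{th:spectrum}
(a) A number $\alpha$ is the exponent of a context-free grammar if and only if $\alpha\in\Pi_2$ and $1\le\alpha\le3$. The grammar can be chosen so that the exponent stays $\alpha$ when $D$ is replaced by any fixed pattern set $\Lambda\supseteq D$, and when $\xc$ is replaced by the least size of a circuit.

(b) Given a context-free grammar whose exponent is promised to be $1$ or $3$, it is undecidable which case holds.
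\end{theorem}

\subsection{Proof of Theorem~\ref{th:spectrum}}

\myparagraph{Necessity.} Lemma~\ref{lem:upper} gives $1\le e(\Gamma)\le3$. For a polytope of positive dimension, $\xc$ equals the nonnegative rank of its slack matrix \cite{Yan}, and the nonnegative rank of a rational matrix is computable \cite{CR}. So the $n$-th term in the definition of $e(\Gamma)$ can be computed to within $1/n$. Hence $e(\Gamma)\in\Pi_2$.

\myparagraph{The language.} Let $\alpha=\limsup\alpha_t$ for a computable sequence of rationals $\alpha_t$, $t\ge1$. We may assume that all $\alpha_t$ lie in $[1,3]$. We build a language that imposes the bracket constraint only after a few special prefixes, and only on a suffix of suitable length.

We use deterministic register machines whose instructions increment a register, double it, or test it for zero and otherwise decrement it. On input $t$, our machine does the following.
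\begin{enumerate}
\item Without doubling, it computes positive integers $i,j$ with $i/j=\alpha_t/3$, and counts the number $s$ of steps this takes.
\item It computes $u=j(s+t)$ and $v=i(s+t)$.
\item By repeated doubling it puts $2^u$ into one register and $h_t=2^v$ into the output register, and halts.
\end{enumerate}
The run has $u^{O(1)}$ steps. Until the last stage, all registers are bounded by $u^{O(1)}$.

Write a configuration as its control state followed by the registers in unary, with a separate letter for each register. Let $p_t$ be the concatenation of all configurations of the run. It is a word over a fixed alphabet $A$, which we take disjoint from $D_0\cup\{\#\}$. Put $n_t=|p_t|+1+h_t$. Then $2^u\le n_t\le2^uu^{O(1)}$ and $u\ge t$, so
\begin{equation}\label{eq:nt}
n_t\ge2^t,\qquad h_t^3=n_t^{\alpha_t+o(1)}\quad(t\to\infty).
\end{equation}
Let $I$ be the set of words $p\#w$ with $p\in A^*$ and $w\in D_0^*$ such that $(p,|w|)\ne(p_t,h_t)$ for all $t$.

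\begin{lemma}\label{lem:invalid}
The language $I$ is context-free. For every $n\ge2$ there is a nondeterministic finite automaton with $O(\log^2n)$ states and transitions that agrees with $I$ on words of length $n$.
\end{lemma}
\begin{proof}
A word $p\#w$ lies in $I$ exactly when it has a fault of one of two kinds. A fault of the first kind concerns the syntax, the form of the first or last configuration, or the succession of control states given the zero tests. These faults form a regular language.

A fault of the second kind is a pair of blocks whose lengths $l,l'$ violate a required equation $l'=\beta l+\delta$, where $\beta\in\{1,2\}$ and $|\delta|\le1$. The blocks are the same register in two consecutive configurations, or the final output register and $w$. The control state and the zero test determine the equation. An automaton with one counter can guess the pair and verify the violation, so $I$ is context-free.

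For words of length $n$ we have $|l'-\beta l-\delta|\le2n+1$. Since $\mathrm{lcm}(1,\dots,M)$ grows exponentially in $M$, such a number is nonzero exactly when it is nonzero modulo some integer of size $O(\log n)$. A finite automaton can guess this modulus and keep the counter modulo it.
\end{proof}

Let $\Gamma$ be a grammar for the context-free language $I\cup A^*\#\cL(\Gamma_0)$.

\myparagraph{Upper bound.} Fix $\Lambda$. A word of length $n$ in $\cL(\Gamma)$ either lies in $I$ or has the form $p_t\#w$, where $n_t=n$ and $w$ is balanced.

For words of the first kind, take the product of the automaton from Lemma~\ref{lem:invalid} with the pattern automaton from Lemma~\ref{lem:upper}(b). The shortest-path recursion on its layers has $O(n\log^2n)$ gates. For words of the second kind and a given $t$, the patterns inside the fixed prefix need $O(n)$ gates. The recursion of Lemma~\ref{lem:upper}(b), started in the state reached after this prefix, needs $O(h_t^3)$ more.

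By \eqref{eq:nt}, at most $\log n$ indices have $n_t=n$. Each index serves only one $n$, so these indices tend to infinity with $n$. Taking the minimum over all cases gives a circuit with at most $n^{\alpha+o(1)}$ gates. By Lemma~\ref{lem:upper}(a), the same bound holds for $\xc$.

\myparagraph{Lower bound.} For $n=n_t$, fixing the prefix $p_t\#$ defines a face of $\cP(\Gamma,D,n)$ that is a copy of $\cP(\Gamma_0,D_0,h_t)$. The number $h_t$ is even. Theorem~\ref{th:unary} and \eqref{eq:nt} give $\xc(\cP(\Gamma,D,n_t))\ge n_t^{\alpha_t-o(1)}$. This bound passes to larger pattern sets by projection, and to circuits by Lemma~\ref{lem:upper}(a). Part (a) follows.

\myparagraph{Undecidability.} Given a register machine, let $I'$ consist of the words $p\#w$ in which $p$ is not a halting run of the machine from empty registers. There is no condition on $w\in D_0^*$. As in Lemma~\ref{lem:invalid}, we can construct a grammar for $I'\cup A^*\#\cL(\Gamma_0)$. If the machine does not halt, this language is the regular language $A^*\#D_0^*$, and the exponent is $1$. If it halts with run $p$, then the fixed prefix $p\#$ can be followed by the balanced words and no others. The exponent is then $3$ by Theorem~\ref{th:unary}. This proves part (b).\qed

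\section{Conclusions}

In the range of parameters of Theorem~\ref{th:main}, the linear program given by the algorithm of Takhanov and Kolmogorov has the best possible worst-case size, up to polylogarithmic factors. Restricting to $LR(1)$ grammars or allowing a constant approximation factor does not change this. Particular grammars can be cheaper, but their exponents are dense in $[1,3]$ and cannot be computed from the grammar.

Our lower bounds concern linear programs and circuits that are fixed before the costs are seen. They do not restrict methods that adapt to the costs, such as cutting planes, or methods based on fast matrix multiplication. We do not know whether the logarithmic factors can be removed, which exponents occur for $LR(k)$ grammars, or whether semidefinite programs can be substantially smaller.

\end{document}
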